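# Torsion and homotopy types of clique complexes represented by k matroids

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every finite simplicial complex is homeomorphic to a clique complex, whereas a matroid has the homotopy type of a wedge of spheres. In this paper, we ask how complicated the topology of a clique complex can be when it is the intersection of $k$ matroids. Let $Q(k,d)$ be the largest prime power which is the order of an element in the $d$-th integral homology group of such a complex. We prove that
$$(k/800)^{\lfloor d/2\rfloor+1}\ \le\ \log_2\log_2 Q(k,d)\ \le\ (60k)^{\lfloor d/2\rfloor+1}$$
for all $d\ge1$ and $k\ge1800$; the upper bound holds for every $k\ge 1$. Thus, for a large fixed number of matroids, the torsion can grow triply exponentially with the degree, and no faster. The same upper bound holds for matching complexes of hypergraphs with edges of size at most $k$. For fixed $d$, it extends to intersections of $k$ arbitrary matroids with the loss of a factor $O(\log k)$. We also show that, for fixed $k$ and $d$, every intersection of $k$ matroids of dimension at most $d$ is homotopy equivalent to a wedge of spaces from one finite list.

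**Keywords:** Clique complex, Homology torsion, Homotopy type, Matching complex, Matroid intersection, Representative set

## 1 Introduction

The cliques of a graph $G$ form a simplicial complex $\mathfrak C(G)$, called the clique complex of $G$. Like every simplicial complex, it is an intersection of matroids. Kashiwabara, Okamoto and Uno [11] studied the least number $\mu(G)$ of matroids needed, which bounds the approximation ratio of the greedy algorithm for the maximum weighted clique problem. They proved that partition matroids always suffice. They also pointed to the role of clique complexes in topological combinatorics, and suggested that their representation might be useful for problems on these complexes.

In this paper, we ask what $\mu(G)$ says about the topology of $\mathfrak C(G)$. The two extremes are well understood. A single matroid is shellable, and so it is contractible or has the homotopy type of a wedge of spheres [4]. If the number of matroids is not restricted, then every finite complex occurs through its barycentric subdivision. In between, Aharoni and Berger [1] proved that an intersection of $k$ matroids is highly connected when it has a face which is large compared with $k$. Their theorem tells us when homology vanishes. We are interested in what the homology can be when it does not vanish, and in particular in its torsion.

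Torsion already occurs for $\mu(G)=2$. By [11, Theorem 5.2 and Proposition 5.3], the complexes with $\mu(G)\le2$ are the matching complexes of bipartite multigraphs. They include the chessboard complexes, whose 3-torsion was studied by Shareshian and Wachs [17]. Miyata and Ramos [14] raised the issue of bounding the torsion of matching complexes in each degree independently of the graph. Ai, Ramos and Shi [2] recently proved that such a bound exists, using the labelled graph minor theorem. This is the closest earlier result that we know. For our question, it gives finiteness in the case of two matroids. In another direction, Newman [16] determined the order of magnitude of the number of vertices needed for prescribed torsion, and Jin, Xiao, Li and Lei [10] studied that problem for the first homology of clique complexes. In our problem the number of vertices is unrestricted.

We show that the torsion in degree $d$ is bounded for every number $k$ of matroids, and we determine its growth in both parameters. For $d\ge 1$ and $k\ge1800$, the double logarithm of the largest prime power order is
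$$\big(\Theta(k)\big)^{\lfloor d/2\rfloor+1},$$
where the implied constants are absolute. So the exponent of $k$ is $1,2,2,3,3,\dots$ in degrees $1,2,3,4,5,\dots$. Moreover, every cyclic group up to the lower bound occurs as the whole torsion subgroup. The upper bound holds for all $k$, and it applies to matching complexes of hypergraphs with edges of size at most $k$.

Our method gives two more results. First, for fixed $d$, the double logarithm is $O(k^{\lfloor d/2\rfloor+1})$ for intersections of $k$ matroids representable over a common field, and $O(k^{\lfloor d/2\rfloor+1}\log 2k)$ for intersections of $k$ arbitrary matroids. Secondly, an intersection of $k$ matroids of dimension at most $d$ is homotopy equivalent to a wedge of spaces from a finite list depending only on $k$ and $d$. This is an analogue, for $k$ matroids, of the wedge of spheres for one. It follows that, up to free factors which are free groups, only finitely many fundamental groups occur for each $k$.

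The paper is organized as follows. Section 2 fixes the terminology. In Section 3, we state the main theorem and prove its upper bound. The construction for the lower bound is given in Section 4. Section 5 treats arbitrary matroids, and Section 6 treats homotopy types. Section 7 lists some open problems.

## 2 Preliminaries

All logarithms are to base 2, except for $\ln$.

### 2.1 Graphs

Graphs are finite and simple. A *packing* of a graph is a family of pairwise disjoint stable sets. It *covers* a pair of vertices if one of its members contains both. Adding singletons turns a packing into a partition, so the main theorem of [11] can be stated as follows.

**Lemma 2.1** ([11, Theorem 3.3]). *Let $k\ge1$. Then $\mu(G)\le k$ if and only if $G$ has $k$ packings which together cover all pairs of distinct nonadjacent vertices.*

In other words, $\mu(G)$ is the equivalence covering number of the complement of $G$ (see Alon [3]), provided that $G$ is not complete.

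### 2.2 Complexes and matroids

A *complex* is a finite abstract simplicial complex. It always contains the empty face. We write $X[S]$ for the restriction of $X$ to a vertex set $S$, and $X-v$ for the deletion of a vertex $v$. The *link* of a face $\tau$ is
$$\operatorname{lk}(\tau)=\{\sigma\in X\mid \sigma\cap\tau=\emptyset,\ \sigma\cup\tau\in X\}.$$
A *minor* of $X$ is a restriction of a link. A minor of a minor is again a minor. We identify a matroid with its complex of independent sets.

A *hypergraph* is a finite family $(e_v)_{v\in V}$ of nonempty sets, where repetitions are allowed. Its *matching complex* consists of the subsets of $V$ which index pairwise disjoint sets. Let $\mathcal H_k$ be the class of matching complexes of hypergraphs with $|e_v|\le k$ for all $v$. This class is closed under minors.

**Lemma 2.2.** *If $\mu(G)\le k$, then $\mathfrak C(G)\in\mathcal H_k$.*

*Proof.* Complete the packings of Lemma 2.1 to partitions $\mathcal P^{(1)},\dots,\mathcal P^{(k)}$, and put $e_v=\{(i,P)\mid v\in P\in\mathcal P^{(i)}\}$. Two distinct vertices $u,v$ are adjacent exactly when $e_u\cap e_v=\emptyset$. □

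### 2.3 Homology

We refer to Hatcher [8] for algebraic topology. Homology is reduced, and it has integer coefficients unless stated otherwise. We write $\operatorname{Tors}A$ for the torsion subgroup of an abelian group $A$.

For a ring $R$, we regard chains as elements of the exterior algebra on the vertices. The boundary operator is the antiderivation with $\partial v=1$ for each vertex $v$. The module of $j$-cycles is denoted by $Z_j(X;R)$. The *faces of a chain* are the faces with nonzero coefficient in it, and the *support* of the chain is their union.

The next bound is standard (see, e.g., [16]).

**Lemma 2.3.** *If $X$ has at most $s$ vertices and $d\ge1$, then $|\operatorname{Tors}H_d(X)|\le(d+2)^{s^{d+1}/2}$.*

*Proof.* This group is the torsion subgroup of the cokernel of $\partial_{d+1}$. Its order divides every nonzero minor of $\partial_{d+1}$ of the largest size. The matrix has at most $s^{d+1}$ rows, and its columns have Euclidean norm $\sqrt{d+2}$. Apply Hadamard's inequality. □

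## 3 Torsion and the main theorem

The order of the torsion subgroup is not the right quantity to bound. Indeed, joining a graph to a large stable set costs at most one more matroid, and it repeats the homology many times in the next degree. We therefore look at the orders of the indecomposable summands. For $d\ge1$, put
$$\delta=\delta(d)=\lfloor d/2\rfloor+1.$$

**Theorem 3.1.** *Let $k,d\ge1$ be integers.*

1. *If $\mu(G)\le k$ and $H_d(\mathfrak C(G))$ has an element whose order is a prime power $q\ge 2$, then $\log\log q\le(60k)^\delta$. The same bound holds for every complex in $\mathcal H_k$.*
2. *If $k\ge1800$ and $q\ge2$ is an integer with $\log\log q\le(k/800)^\delta$, then there is a graph $G$ with $\mu(G)\le k$ and $\operatorname{Tors}H_d(\mathfrak C(G))\cong\mathbb Z/q$.*

Let us first explain the exponent. Torsion in degree $d$ is detected by $(d+1)$-cycles modulo $q$, and we show that cycles are generated by cycles of small support. Suppose that the support size $s$ suffices in dimension $j-2$. Then we can move a $j$-cycle into a set of roughly $s^{k}$ vertices, except for one vertex in each face. The remaining vertices are handled by linear algebra. Thus the support size is raised to a power $O(k)$ only once in every two dimensions.

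To move cycles, we use a version of the representative sets of Monien [15]. Let $\mathcal F$ be a nonempty family of faces of $X$. A vertex $v$ is an *apex* of $\mathcal F$ if $v\notin\sigma$ and $\sigma\cup\{v\}\in X$ for all $\sigma\in\mathcal F$. A vertex set $U$ is *$s$-representative* if every such family with $|\bigcup\mathcal F|\le s$ which has an apex also has an apex in $U$. The whole vertex set is $s$-representative for every $s$. If $U$ is an inclusion-minimal $s$-representative set, then

> $(*)$ for each $u\in U$ there is a nonempty family $\mathcal F_u$ with $|\bigcup\mathcal F_u|\le s$ whose only apex in $U$ is $u$.

Let $\alpha\ge4$ and $\kappa\ge1$ be integers. We call a class of complexes *$(\alpha,\kappa)$-bounded* if it is closed under minors and, for every integer $s\ge0$, every inclusion-minimal $s$-representative set of each of its members has at most $(\alpha(s+1))^\kappa$ elements.

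**Lemma 3.2.** *The class $\mathcal H_k$ is $(4,k)$-bounded.*

*Proof.* We use Bollobás's theorem [5]. It says that if $(A_i,B_i)$, $1\le i\le m$, are pairs of sets with $|A_i|\le a$ and $|B_i|\le b$, and $A_i\cap B_j=\emptyset$ exactly when $i=j$, then $m\le\binom{a+b}{a}$.

Take $U$ and $\mathcal F_u$ as in $(*)$. Let $B_u$ be the union of the sets $e_x$ over $x\in\bigcup\mathcal F_u$. A vertex $v$ is an apex of $\mathcal F_u$ exactly when $e_v\cap B_u=\emptyset$. Applying the theorem to the pairs $(e_u,B_u)$ gives $|U|\le\binom{k+ks}{k}\le(4(s+1))^k$. □

The following lemma is the main step of the upper bound.

**Lemma 3.3.** *Let $X$ belong to an $(\alpha,\kappa)$-bounded class, and let $R=\mathbb Z/q$ for a prime power $q$. Put $D=10\kappa$ and*
$$s_j=\alpha^{D^{\lceil j/2\rceil}}\qquad(j\ge-1).$$
*Then $Z_j(X;R)$ is generated by cycles whose supports have at most $s_j$ vertices.*

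*Proof.* We use induction on $j$, for all members of the class at once. For $j=-1$ the empty face is a generator, and for $j=0$ the differences of two vertices are generators. Let $j\ge1$.

Choose vertex sets $U_2\supseteq U_3\supseteq\dots\supseteq U_{j+1}$ such that $U_m$ is an inclusion-minimal $(s_{j-m}+2j)$-representative set. They can be chosen successively because $s_{j-m}$ does not increase with $m$. Since $2j+2\le\alpha^j$, we have
$$|U_m|\le u_m:=(\alpha^{j+1}s_{j-m})^\kappa .$$
Put $N=u_2u_3\cdots u_{j+1}$.

Order the vertices linearly so that every $U_m$ is an initial segment. Order the $j$-faces by declaring $F<F'$ when the largest element of their symmetric difference belongs to $F'$. Call a $j$-face *bad* if, for some $m\in\{2,\dots,j+1\}$, it has at least $m$ vertices outside $U_m$. Let $z$ be a $j$-cycle.

*Step 1: removing the bad faces.* Suppose that $z$ has a bad face. Let $F$ be its largest bad face, and choose $m$ as in the definition. The set $\tau=\{a_1,\dots,a_m\}$ of the $m$ largest vertices of $F$ is disjoint from $U_m$.

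Every face of $z$ which contains $\tau$ is bad, and hence is at most $F$. It follows that all its vertices outside $\tau$ are smaller than $\min\tau$. Let $X'$ be the restriction of $\operatorname{lk}(\tau)$ to the vertices smaller than $\min\tau$. Then
$$z=a_1\wedge\dots\wedge a_m\wedge w+z',$$
where $w$ is a $(j-m)$-chain of $X'$ and no face of $z'$ contains $\tau$. Looking at the terms of $\partial z$ which contain $\tau$, we see that $\partial w=0$. By induction, $w$ is a sum of nonzero cycles of $X'$, each supported on at most $s_{j-m}$ vertices.

Fix one such summand $w'$. We choose $a'_1,\dots,a'_m\in U_m$ successively, so that after the $i$-th choice the following holds. For each face $\sigma$ of $w'$ and all $c_1\in\{a_1,a'_1\},\dots,c_i\in\{a_i,a'_i\}$, the set
$$\sigma\cup\{c_1,\dots,c_i,a_{i+1},\dots,a_m\}$$
is a face of $X$ with $j+1$ elements. This holds for $i=0$. If it holds for $i-1$, then $a_i$ is an apex of the family of all sets $\sigma\cup\{c_1,\dots,c_{i-1},a_{i+1},\dots,a_m\}$. The union of this family has at most $s_{j-m}+2(m-1)\le s_{j-m}+2j$ elements. So the family has an apex in $U_m$, and we take it as $a'_i$.

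Consequently,
$$(a_1-a'_1)\wedge\dots\wedge(a_m-a'_m)\wedge w'\tag{1}$$
is a $j$-cycle of $X$. Its support has at most $s_{j-m}+2m\le u_m\le N$ vertices. It is the sum of $a_1\wedge\dots\wedge a_m\wedge w'$ and other terms. A face in one of the other terms omits a vertex of $\tau$, and all its vertices outside $\tau$ are smaller than $\min\tau$. Such a face is smaller than $F$.

Subtract the cycles (1) from $z$, one for each summand $w'$. This removes $F$ and introduces only faces smaller than $F$. After finitely many repetitions, no bad face remains.

*Step 2: a cycle without bad faces.* Now the $m$-th largest vertex of each face of $z$ lies in $U_m$, for $2\le m\le j+1$. In particular,
$$z=z_0+\sum_{v\notin U_2}v\wedge y_v,$$
where $z_0$ and all the $y_v$ are supported on $U_2$. The terms of $\partial z$ containing $v$ show that $\partial y_v=0$.

Every face of every $y_v$ is obtained by taking one vertex from each of $U_2,\dots,U_{j+1}$. Hence the $y_v$ generate a submodule of a free $R$-module of rank at most $N$. Such a submodule can be generated by $N$ elements. Since $R$ is a local ring, Nakayama's lemma shows that it is generated by $\{y_t\mid t\in T\}$ for some set $T$ of at most $N$ vertices outside $U_2$.

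For each $v\notin U_2\cup T$, write $y_v=\sum_{t\in T}\lambda_{v,t}\,y_t$. Then
$$v\wedge y_v-\sum_{t\in T}\lambda_{v,t}\,t\wedge y_t$$
is a cycle of $X$ supported on $U_2\cup T\cup\{v\}$. Subtracting all these cycles from $z$ leaves a cycle supported on $U_2\cup T$.

*Step 3: counting.* Every cycle used above has at most $2N+1\le\alpha N$ vertices. Put $n=\lceil j/2\rceil$. Since $D\ge10$, we have
$$j(j+1)\le2n(2n+1)\le6D^{n-1}\quad\text{and}\quad\sum_{i=-1}^{j-2}D^{\lceil i/2\rceil}\le2(1+D+\dots+D^{n-1})\le3D^{n-1}.$$
Therefore
$$\log_\alpha(\alpha N)=1+\kappa\Big(j(j+1)+\sum_{i=-1}^{j-2}D^{\lceil i/2\rceil}\Big)\le1+9\kappa D^{n-1}\le D^n .$$
So $\alpha N\le s_j$, as required. □

**Lemma 3.4.** *Let $X$ belong to an $(\alpha,\kappa)$-bounded class, and let $d\ge1$. If $H_d(X)$ has an element whose order is a prime power $q\ge2$, then*
$$\log\log q\le(d+1)(1+\log\alpha)(10\kappa)^\delta .$$

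*Proof.* The image of the Bockstein homomorphism
$$\beta:H_{d+1}(X;\mathbb Z/q)\to H_d(X)$$
is the subgroup annihilated by $q$. By Lemma 3.3, this subgroup is generated by elements $\beta([z])$, where $z$ has at most $s=s_{d+1}$ vertices in its support. Since $q$ is a prime power, one of these generators has order exactly $q$. Let $S$ be the support of the corresponding cycle $z$.

By naturality, $\beta([z])$ is the image of an element of $H_d(X[S])$ annihilated by $q$. That element also has order $q$. Lemma 2.3 gives
$$\log q\le\tfrac12s^{d+1}\log(d+2)\le(2s)^{d+1}.$$
As $\lceil(d+1)/2\rceil=\delta$, we have $\log s=(10\kappa)^\delta\log\alpha$, and the claim follows. □

*Proof of Theorem 3.1(1).* By Lemmas 2.2, 3.2 and 3.4,
$$\log\log q\le3(d+1)(10k)^\delta\le6\delta(10k)^\delta\le(60k)^\delta .\qquad\square$$

Part (2) is proved in the next section. Applied to $q=2^{2^{a}}$ with the integer $a=\lfloor k/600\rfloor^\delta$, that proof gives the lower bound stated in the abstract. The two parts also determine, up to an absolute constant factor, how many matroids a prescribed torsion element needs.

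**Corollary 3.5.** *Let $d\ge1$, let $q\ge4$ be a prime power, and put $x=(\log\log q)^{1/\delta}$. Among the graphs $G$ for which $H_d(\mathfrak C(G))$ has an element of order $q$, the least value of $\mu(G)$ lies between $x/60$ and $\max\{1800,\lceil800x\rceil\}$.* □

## 4 A construction with large torsion

A complex is *3-colored* if its 1-skeleton is given a proper coloring with the colors $\mathbb Z/3$. We show that the torsion of any such 2-dimensional complex can be reproduced in a higher degree with few matroids.

**Theorem 4.1.** *Let $d\ge1$ and $h\ge3$ be integers. Let $Y$ be a 3-colored 2-dimensional complex with at most $2^{3h^\delta}$ vertices. Then there is a graph $G$ with*
$$\mu(G)\le600h\qquad\text{and}\qquad\operatorname{Tors}H_d(\mathfrak C(G))\cong\operatorname{Tors}H_1(Y).$$

We start with barycentric subdivisions. For a complex $Y$, let $G_Y$ be the comparability graph of its nonempty faces. Then $\mathfrak C(G_Y)$ is the barycentric subdivision of $Y$. The next lemma is a standard random covering argument; see Alon [3] and Eaton and Rödl [7] for logarithmic bounds of this kind.

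**Lemma 4.2.** *If $Y$ has dimension at most 2 and has $n\ge2$ vertices, then $\mu(G_Y)\le140\log n$.*

*Proof.* Choose $L=\lceil64\ln n\rceil$ vertex sets $S_1,\dots,S_L$ independently and uniformly at random. Given a nonempty face $\tau$ and a vertex $v\notin\tau$, each $S_i$ contains $\tau$ and omits $v$ with probability at least $1/16$. There are at most $n^4$ such pairs, and $n^4(15/16)^L<1$. So we can fix the sets so that every pair is separated in this way by some $S_i$.

For each $i$ and $1\le a<b\le3$, the set
$$\{\sigma\in Y\mid|\sigma|=a,\ \sigma\not\subseteq S_i\}\cup\{\tau\in Y\mid|\tau|=b,\ \tau\subseteq S_i\}$$
is stable in $G_Y$. These $3L$ sets cover all incomparable pairs of faces of different sizes. The partition of the faces by size covers the other nonadjacent pairs. By Lemma 2.1, $\mu(G_Y)\le3L+1\le140\log n$. □

To iterate our construction, we must keep track of what happens to the top cycles when vertices are deleted. In the rest of this section, $R$ is $\mathbb Z$ or a quotient ring of $\mathbb Z$.

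Let $Y$ be a complex of dimension $e\in\{1,2\}$. A *$j$-model* of $Y$ is a graph $G$ together with distinct, pairwise nonadjacent vertices $p_F$, one for each $e$-face $F$ of $Y$, which satisfy the following two conditions. We call these vertices the *ports*.

- The complex $\mathfrak C(G)$ has dimension at most $j$.
- For every $R$ there is an isomorphism $\varphi:Z_j(\mathfrak C(G);R)\to Z_e(Y;R)$ such that $p_F$ is in the support of $z$ if and only if $F$ is a face of $\varphi(z)$.

For example, if $\Gamma$ is a graph with an edge, regarded as a 1-dimensional complex, then $G_\Gamma$ is a 1-model of $\Gamma$. Its ports are the subdividing vertices.

**Lemma 4.3.** *Let $G$ be a $j$-model of a 2-dimensional complex $Y$, where $j\ge2$.*

1. *We have $\operatorname{Tors}H_{j-1}(\mathfrak C(G))\cong\operatorname{Tors}H_1(Y)$.*
2. *If $Y$ is the simplicial suspension of a graph $\Gamma$, then $G$, with a subset of its ports, is a $j$-model of $\Gamma$.*

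*Proof.* (1) In the top degree, cycles and homology coincide. Taking $R=\mathbb Z$ shows that $H_j(\mathfrak C(G))$ and $H_2(Y)$ are free of the same rank $b$. Choose an integer $N\ge2$ which annihilates both torsion subgroups. With $R=\mathbb Z/N$, the universal coefficient theorem gives
$$(\mathbb Z/N)^b\oplus\operatorname{Tors}H_{j-1}(\mathfrak C(G))\cong(\mathbb Z/N)^b\oplus\operatorname{Tors}H_1(Y).$$
The claim follows by cancellation for finite abelian groups.

(2) Let $x,y$ be the two suspension vertices. The 2-cycles of $Y$ are exactly the chains $(x-y)\wedge\gamma$ with $\gamma\in Z_1(\Gamma;R)$. Use $p_{f\cup\{x\}}$ as the port of an edge $f$ of $\Gamma$. □

Next we define a graph $\Gamma(m,\ell)$ for $m\ge2$ and $\ell\ge1$. It has two terminals, which are joined by three internally disjoint *branches* indexed by $c\in\mathbb Z/3$. The branch $c$ is a series connection of $\ell$ *blocks* $(c,1),\dots,(c,\ell)$. The block $(c,i)$ is a parallel connection of $m$ paths $P(c,i,1),\dots,P(c,i,m)$, each of length $m$. The $m$ edges of $P(c,i,r)$ receive the labels
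$$(c,i,r'),\qquad r'\in\{0,1,\dots,m\}\setminus\{r\},$$
one label each. We orient all edges from the first terminal toward the second.

The graph $\Gamma(m,\ell)$ is bipartite. It has $3\ell m^2$ edges and at most as many vertices. The purpose of the labels is the following. Deleting all edges with label $(c,i,r)$ breaks every path of the block $(c,i)$ except $P(c,i,r)$, and for $r=0$ it breaks all of them. Thus $\ell$ such deletions select one of $m^\ell$ routes through a branch.

**Lemma 4.4.** *Let $G$ be a $j$-model of $\Gamma=\Gamma(m,\ell)$, and let $Y$ be a 3-colored 2-dimensional complex with at most $m^\ell$ vertices. Then there is a $(j+2)$-model $G'$ of $Y$ with the following properties.*

1. *The graph $G$ is an induced subgraph of $G'$, and the ports of $G'$ are new vertices.*
2. *The nonadjacent pairs of $G'$ which involve a new vertex are covered by $6\ell+1$ packings. These packings use only new vertices and ports of $G$.*

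*Proof.* Assign distinct words in $\{1,\dots,m\}^\ell$ to the vertices of $Y$. Let $A$ be the set of edges of $Y$, and let $B$ be the set of its triangles. For $F\in A\cup B$, let $w_F(c,i)$ be the $i$-th letter of the word of the vertex of color $c$ in $F$. If $F$ has no such vertex, put $w_F(c,i)=0$. Let $\Gamma_F$ be obtained from $\Gamma$ by deleting, for all $c$ and $i$, the edges with label $(c,i,w_F(c,i))$.

We obtain $G'$ by adding $A\cup B$ to the vertex set of $G$. The sets $A$ and $B$ are stable, and every member of $A$ is adjacent to every member of $B$. Each $F\in A\cup B$ is adjacent to all vertices of $G$ except the ports $p_f$ with $f\notin E(\Gamma_F)$. The ports of $G'$ are the members of $B$. Property (1) is immediate.

For property (2), fix $W\in\{A,B\}$ and a block $(c,i)$. The sets
$$\{F\in W\mid w_F(c,i)=r\}\cup\{p_f\mid f\text{ has label }(c,i,r)\},\qquad0\le r\le m,$$
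are disjoint and stable. This gives $6\ell$ packings, which cover all nonadjacent pairs with exactly one new vertex. The packing $\{A,B\}$ covers those with two new vertices.

It remains to show that $G'$ is a model of $Y$. We first find the cycles of $\Gamma_a\cap\Gamma_b$ for $a\in A$ and $b\in B$. For a vertex $x$ of $Y$ with color $c$ and word $r_1\cdots r_\ell$, let $\pi_x$ be the 1-chain which is the sum of the oriented paths $P(c,i,r_i)$, $1\le i\le\ell$.

A 1-cycle of $\Gamma$ has a constant coefficient along each path $P(c,i,r)$. This path is contained in $\Gamma_a\cap\Gamma_b$ exactly when $w_a(c,i)=w_b(c,i)=r$. So at most one path of each block can occur in a cycle of $\Gamma_a\cap\Gamma_b$. At the common vertex of two consecutive blocks, the cycle condition forces their coefficients to agree. Hence the cycle vanishes on the branch $c$ unless $a$ and $b$ share a vertex $x$ of color $c$, in which case it is a multiple of $\pi_x$ there. The cycle condition at the terminals now gives
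$$Z_1(\Gamma_a\cap\Gamma_b;R)=\Big\{\sum_{x\in a\cap b}\lambda_x\pi_x\ \Big|\ \sum_x\lambda_x=0\Big\}.\tag{2}$$

Orient each edge $a=\{x,y\}$ of $Y$ from $x$ to $y$, where $x$ has color $c$ and $y$ has color $c+1$. Put $\gamma_a=\pi_y-\pi_x$. By (2), the module $Z_1(\Gamma_a\cap\Gamma_b;R)$ is free with basis $\gamma_a$ if $a\subset b$, and it is zero otherwise.

Orient each triangle $b$ by the cyclic order of the colors. Its boundary in $Y$ is then the sum of its three oriented edges. The three paths $\pi_x$ with $x\in b$ have no common edges, and therefore
$$\sum_{a\subset b}\lambda_a\gamma_a=0\quad\Longleftrightarrow\quad\text{the three coefficients }\lambda_a\text{ are equal.}\tag{3}$$

The complex $\mathfrak C(G')$ has dimension at most $j+2$. Each of its $(j+2)$-faces consists of a vertex in $A$, a vertex in $B$ and a $j$-face of $\mathfrak C(G)$. So its $(j+2)$-chains are the sums
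$$z=\sum_{a\in A,\ b\in B}a\wedge b\wedge z_{ab},$$
where $z_{ab}$ is a $j$-chain of $\mathfrak C(G)$ whose support avoids the ports of all edges outside $\Gamma_a\cap\Gamma_b$. We have
$$\partial z=\sum_b b\wedge\sum_a z_{ab}\;-\;\sum_a a\wedge\sum_b z_{ab}\;+\;\sum_{a,b}a\wedge b\wedge\partial z_{ab}.$$
Thus $z$ is a cycle exactly when the following three conditions hold:

- (i) every $z_{ab}$ is a cycle;
- (ii) $\sum_a z_{ab}=0$ for every $b$;
- (iii) $\sum_b z_{ab}=0$ for every $a$.

Let $\varphi$ be the isomorphism of the model $G$. By (2), the families $(z_{ab})$ satisfying (i) correspond bijectively to the families of scalars $(\lambda_{ab})_{a\subset b}$. Here $\varphi(z_{ab})=\lambda_{ab}\gamma_a$ for $a\subset b$, and $z_{ab}=0$ otherwise. By (3), condition (ii) says that $\lambda_{ab}=\lambda_b$ depends only on $b$. Condition (iii) then says that $\sum_{b\supset a}\lambda_b=0$ for every $a$, that is, that $\sum_b\lambda_b\,b$ is a 2-cycle of $Y$.

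So $z\mapsto\sum_b\lambda_b\,b$ is an isomorphism from $Z_{j+2}(\mathfrak C(G');R)$ to $Z_2(Y;R)$. The vertex $b$ is in the support of $z$ exactly when $\lambda_b\ne0$. This completes the proof. □

We now apply this lemma repeatedly. Each application involves only two consecutive layers of vertices, which allows us to use the same matroids again.

*Proof of Theorem 4.1.* For $d=1$, take $G=G_Y$. Lemma 4.2 gives $\mu(G)\le420h$.

Let $d\ge2$ and $j=\lfloor d/2\rfloor$, so that $\delta=j+1$. Put
$$\ell=3h,\qquad m_i=2^{h^{i+1}},\qquad\Gamma_i=\Gamma(m_i,\ell).$$
Note that $m_{i-1}^{\ell}=m_i^3$. The graph $\Gamma_0$ has at most $9h\cdot4^h\le2^{4h}$ vertices. So $G_0=G_{\Gamma_0}$ is a 1-model of $\Gamma_0$ with $\mu(G_0)\le560h$.

Let $1\le i<j$, and suppose that $G_{i-1}$ is a $(2i-1)$-model of $\Gamma_{i-1}$. The suspension of the bipartite graph $\Gamma_i$ can be 3-colored, and it has at most $9hm_i^2+2\le m_i^3=m_{i-1}^\ell$ vertices. By Lemmas 4.4 and 4.3(2), we can extend $G_{i-1}$ to a $(2i+1)$-model $G_i$ of $\Gamma_i$.

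Finally, $Y$ has at most $2^{3h^{j+1}}=m_{j-1}^\ell$ vertices. One more application of Lemma 4.4 gives a $(2j+1)$-model $G_j$ of $Y$. By Lemma 4.3(1),
$$\operatorname{Tors}H_{2j}(\mathfrak C(G_j))\cong\operatorname{Tors}H_1(Y).$$

Let $V_0=V(G_0)$, and let $V_i$ be the set of vertices added in the $i$-th step. The $6\ell+1$ packings of that step lie in $V_{i-1}\cup V_i$. These sets are pairwise disjoint for odd $i$, and also for even $i$. A union of packings on disjoint vertex sets is a packing. Hence the packings of all odd steps can be merged into $6\ell+1$ packings, and so can those of all even steps. By Lemma 2.1,
$$\mu(G_j)\le560h+2(6\ell+1)=596h+2 .$$

If $d=2j$, take $G=G_j$. If $d=2j+1$, add two nonadjacent vertices which are adjacent to all vertices of $G_j$. This suspends the clique complex and costs at most one more packing. In both cases $\mu(G)\le600h$. □

To finish, we need a small 2-dimensional complex with cyclic homology. We use the familiar construction by repeated doubling (compare [10, 16]).

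*Proof of Theorem 3.1(2).* Put $h=\lfloor k/600\rfloor$. Then $h\ge3$ and $h\ge k/800$, so $\log q\le2^{h^\delta}$. We use only this last inequality about $q$. Write $q=(1\varepsilon_1\cdots\varepsilon_t)_2$ in binary, where $t=\lfloor\log q\rfloor$. The presentation
$$\langle x_0,\dots,x_t\mid x_i=x_{i-1}^2x_0^{\varepsilon_i}\ (1\le i\le t),\ \ x_t=1\rangle$$
defines the group $\mathbb Z/q$. Its presentation complex has one vertex, $t+1$ loops, and $t+1$ two-cells of boundary length at most 4.

The first barycentric subdivision is a regular cell complex with at most $1+3(t+1)+17(t+1)\le21(t+1)$ cells. Hence the second barycentric subdivision $Y$ is a simplicial complex with at most
$$21(2^{h^\delta}+1)\le2^{3h^\delta}$$
vertices. It is 3-colored by the dimensions of the cells, and $H_1(Y)\cong\mathbb Z/q$. Apply Theorem 4.1. □

## 5 Intersections of arbitrary matroids

For clique complexes, Lemma 2.1 allowed us to work with partition matroids. In this section we consider arbitrary matroids, whose intersection need not be a clique complex.

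**Theorem 5.1.** *Let $X$ be an intersection of $k$ matroids, and let $d\ge1$. If $H_d(X)$ has an element whose order is a prime power $q\ge2$, then*
$$\log\log q\le(d+1)(3+\log k)\big(10k(d+2)^2\big)^\delta .$$
*If the matroids are representable over a common field, then $3+\log k$ can be replaced by $3$.*

Partition matroids are representable over every field. So, for fixed $d$, Theorem 3.1(2) shows that the second bound has the right order in $k$, and that the first is within a factor $O(\log k)$ of it.

We only need to bound the representative sets. Related bounds are known in parameterized algorithms; see Marx [13] for linear matroids and Huang and Ward [9] for general matroids. We include a short proof of the form that we need.

**Lemma 5.2.** *Let $r\ge1$. The intersections of $k$ matroids of rank at most $r$ form a $(4k,kr^2)$-bounded class. Those for which the matroids are representable over a common field form a $(4,kr^2)$-bounded class.*

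*Proof.* Links and restrictions correspond to contractions and restrictions of the matroids, so both classes are closed under minors.

Let $X=M_1\cap\dots\cap M_k$. Write $\operatorname{cl}_i$ and $\operatorname{rk}_i$ for the closure and the rank function of $M_i$. A vertex $v$ is an apex of a family $\mathcal F$ exactly when $v\notin\operatorname{cl}_i(\sigma)$ for all $i$ and all $\sigma\in\mathcal F$. Take $U$ and $\mathcal F_u$ as in $(*)$. The members of $\mathcal F_u$ have size at most $r-1$, so $|\mathcal F_u|\le b:=(s+1)^{r-1}$.

We claim that every $W\subseteq U$ with $\sum_i\operatorname{rk}_i(W)\le\rho$ has at most $(kb+1)^\rho$ elements. For $\rho=0$, the set $W$ is empty because no vertex is a loop. Let $\rho\ge1$ and $u\in W$. The set $W\setminus\{u\}$ is covered by the at most $kb$ sets $W\cap\operatorname{cl}_i(\sigma)$ with $\sigma\in\mathcal F_u$. Since $u\notin\operatorname{cl}_i(\sigma)$, the set $W\cap\operatorname{cl}_i(\sigma)$ has smaller rank than $W$ in $M_i$. Induction gives
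$$|W|\le1+kb(kb+1)^{\rho-1}\le(kb+1)^\rho .$$
Taking $\rho=kr$, we obtain $|U|\le(kb+1)^{kr}\le(4k(s+1))^{kr^2}$.

Now suppose that all the matroids are represented in $\mathbb F^r$. Each vertex then gives a point of $(\mathbb F^r)^k$. For $u\in U$, $\sigma\in\mathcal F_u$ and $1\le i\le k$, choose a linear form on the $i$-th factor which vanishes on $\sigma$ but not on $u$. Let $f_u$ be the product of these forms over all $\sigma$ and $i$.

For $u,v\in U$, the polynomial $f_u$ is nonzero at $v$ exactly when $u=v$. So the polynomials $f_u$ are linearly independent. They have degree at most $b$ in each of $kr$ variables. Therefore $|U|\le(b+1)^{kr}\le(4(s+1))^{kr^2}$. □

*Proof of Theorem 5.1.* Truncate each matroid to rank at most $r=d+2$. This replaces $X$ by its $(d+1)$-skeleton and does not change $H_d(X)$. If the matroids are representable over a common field, then generic projections represent their truncations over an infinite extension of that field. Apply Lemmas 5.2 and 3.4. □

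## 6 Homotopy types

Representative sets also control the homotopy type. We write $\Sigma$ for the suspension, with $\Sigma\{\emptyset\}=S^0$. A *wedge* is obtained by gluing spaces successively at single points. The gluing points may vary, which matters only for disconnected spaces.

**Theorem 6.1.** *For all $k\ge1$ and $d\ge0$ there is an integer $t$ with the following property. Let $X\ne\{\emptyset\}$ be a complex of dimension at most $d$ which is an intersection of $k$ matroids or belongs to $\mathcal H_k$. Then*
$$X\simeq X_0\vee\Sigma^{j_1}X_1\vee\dots\vee\Sigma^{j_n}X_n$$
*for some $n\ge0$, where $1\le j_i\le d+1$ and $X_0,\dots,X_n$ are minors of $X$ with at most $t$ vertices.*

By Theorem 3.1(2), the bound on the dimension cannot be dropped when $k\ge1800$.

Fix an $(\alpha,\kappa)$-bounded class, and define
$$t_{-1}=0,\qquad t_d=(\alpha(t_{d-1}+1))^\kappa\quad(d\ge0).$$
Note that $t_d\ge t_{d-1}+2$. We need two lemmas.

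**Lemma 6.2.** *Let $X$ be a member of the class with more than $t_d$ vertices. Then $X$ has a vertex $v$ whose link $L$ has the following property. For every set $S$ of at most $t_{d-1}$ vertices of $L$, there is a vertex $u\notin S\cup\{v\}$ such that the cone $u*L[S]$ is contained in $X-v$.*

*Proof.* An inclusion-minimal $t_{d-1}$-representative set $U$ has at most $t_d$ elements. Take $v\notin U$. The family $L[S]$ has the apex $v$, so it has an apex $u\in U$. □

**Lemma 6.3.** *Let $X\neq\{\emptyset\}$ be a member of the class of dimension at most $d$. Let $f:X\to W$ be a continuous map to a topological space. If $f$ is null-homotopic on $X[S]$ for every nonempty set $S$ of at most $t_d$ vertices, then $f$ is null-homotopic.*

*Proof.* We use induction on $d$ and, for fixed $d$, on the number of vertices. There is nothing to prove if $X$ has at most $t_d$ vertices. Otherwise, take $v$ and $L$ from Lemma 6.2. By induction, $f$ is null-homotopic on $X-v$. By the homotopy extension property, we may assume that $f$ maps $X-v$ to one point $w_0$.

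Suppose first that $L=\{\emptyset\}$, so that $v$ is isolated. The hypothesis for two-element sets shows that $f(v)$ lies in the path component of $w_0$. Hence $f$ is null-homotopic.

Now suppose that $L$ has a vertex. Let $P$ be the space of paths in $W$ from $w_0$ to $f(v)$. Define $g:L\to P$ by
$$g(x)(\theta)=f\big((1-\theta)x+\theta v\big),\qquad0\le\theta\le1 .$$
Let $S$ be a nonempty set of at most $t_{d-1}$ vertices of $L$, and take $u$ from Lemma 6.2. The suspension of $L[S]$ with poles $u$ and $v$ is a subcomplex of $X$ with at most $t_{d-1}+2\le t_d$ vertices. So $f$ is null-homotopic on it.

For a point $x$ of $L[S]$, the map $f$ sends the path from $u$ through $x$ to $v$ to a constant path followed by $g(x)$. The null-homotopy deforms all these paths simultaneously to one constant path. During this deformation, the two endpoints move along tracks which do not depend on $x$. Concatenating with these tracks gives a homotopy in $P$ from $g|_{L[S]}$ to a constant map.

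Since $L$ has dimension at most $d-1$, induction shows that $g$ is null-homotopic. A null-homotopy of $g$ gives a homotopy of $f$, fixed on $X-v$, to a map which depends only on the barycentric coordinate of $v$. That map factors through $[0,1]$, so it is null-homotopic. □

*Proof of Theorem 6.1.* In the matroid case, truncate the matroids to rank at most $d+1$. By Lemmas 3.2 and 5.2, $X$ then belongs to an $(\alpha,\kappa)$-bounded class whose parameters depend only on $k$ and $d$. We prove the statement with $t=t_d$ for all members of this class, by induction on the dimension and on the number of vertices.

If $X$ has at most $t_d$ vertices, take $X_0=X$. Otherwise, take $v$ and $L$ from Lemma 6.2. We claim that
$$X\simeq(X-v)\vee\Sigma L .\tag{4}$$
This is clear if $L=\{\emptyset\}$. If $L$ has a vertex, then the inclusion $L\to X-v$ is null-homotopic on every nonempty $L[S]$ with $|S|\le t_{d-1}$, because it factors through a cone there. By Lemma 6.3, the inclusion is null-homotopic. Since $X$ is its mapping cone, (4) follows.

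Now apply the induction hypothesis to $X-v$ and, if it has a vertex, to $L$. The suspension of a wedge is homotopy equivalent to the wedge of the suspensions, so we obtain the required decomposition. □

**Corollary 6.4.** *Let $k\ge1$, and consider the complexes which are intersections of $k$ matroids or belong to $\mathcal H_k$.*

1. *There is a finite list of finitely presented groups such that the fundamental group of each connected such complex, of any dimension, is the free product of a group on the list and a free group.*
2. *For every $d\ge 1$, one positive integer annihilates the torsion of $H_d$ for all these complexes.*

*Proof.* The proof of Theorem 6.1 applies to the skeleta of these complexes. Indeed, a skeleton of an intersection of $k$ matroids is again such an intersection. A skeleton of a member of $\mathcal H_k$ is its intersection with a uniform matroid, and these intersections form a $(4,k)$-bounded class: minors have the same form, and the families $\mathcal F_u$ in $(*)$ satisfy the conditions used in Lemma 3.2 unchanged.

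For (1), apply the decomposition to the 2-skeleton. All its summands are connected, and a connected suspension has a free fundamental group. So the fundamental group is the free product of $\pi_1(X_0)$ and a free group, and there are only finitely many choices for $X_0$.

Part (2) follows from Theorems 3.1(1) and 5.1, which leave only finitely many possible prime power orders. □

## 7 Concluding remarks

We have seen that the number of matroids in a representation of a clique complex restricts its topology in every fixed dimension. For $k\ge1800$, we determined the double logarithm of the largest prime power torsion in degree $d\ge1$ as $(\Theta(k))^{\lfloor d/2\rfloor+1}$ (Theorem 3.1). The upper bound extends to arbitrary matroids with a logarithmic loss for fixed $d$ (Theorem 5.1). In bounded dimension, only finitely many wedge summands are needed for each $k$ (Theorem 6.1).

We close with three open problems. First, we have not optimized the constant 1800. What is the least $k$ for which $Q(k,d)$ is triply exponential in $d$? Secondly, we do not know whether the factor $\log k$ in Theorem 5.1 is needed. If it is, then arbitrary matroids produce much larger torsion than matroids representable over a common field. Thirdly, the bound on $t$ in our proof of Theorem 6.1 is raised to a power in every dimension, while the bound in Lemma 3.3 is raised only in every second dimension. It would be interesting to find the true size of the wedge summands.
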